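\documentclass[pra,twocolumn,amsfonts]{revtex4}
\usepackage{amssymb,amsmath}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\proof}{\noindent {\em Proof. }}
\newcommand{\qed}{\hfill $\Box$ \vskip 2ex}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\Ei}{\mathcal{E}}
\newcommand{\Fi}{\mathcal{F}}
\newcommand{\trace}{\mathrm{Tr}}

\begin{document}

\title{Dicke-State Consensus on Qubit Networks\\ from a Single Variance Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A pairwise dissipative dynamics proposed by Ticozzi drives a connected network of qubits to the span of the Dicke states, as long as every edge is selected infinitely often. A short, self-contained proof of this theorem is given, covering arbitrary deterministic orders of this kind as well as independent random selection with fixed positive probabilities. At each step, the variance of the total transverse spin grows by four times the probability of finding the selected pair in the singlet. The variance is bounded, so these probabilities tend to zero, and contractivity of the trace distance then forces the state to converge. No induction on the size of the network, invariance principle or spectral analysis is needed. The same argument proves Ticozzi's companion theorem on single-measurement consensus.
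\end{abstract}
\maketitle

\section{Introduction}

For a network of quantum systems, agreement is naturally expressed as a symmetry: the global state should not change when subsystems are exchanged. Gossip algorithms reach such states by randomly swapping neighbors \cite{gossip}, but they can never increase purity. Ticozzi \cite{ticozzi} removed this limitation with a two-qubit channel that converts the singlet into a triplet state. The main theorem of \cite{ticozzi} states that, on a connected network, these channels drive every initial state to the span of the Dicke states. The edges may be selected at random, or in any order in which each of them recurs infinitely often.

The same channel has since been studied as a measurement and feedback protocol \cite{hauser,dorstel1,dorstel2,feldmeier}. Two routes to its convergence from arbitrary initial states are available. The original one follows the fidelity with the target, by induction on the number of qubits. The more recent one \cite{dorstel1,dorstel2} maps the singlet weights of all pairs of qubits to an absorbed random walk, and analyzes the dynamics averaged over random selections.

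In this paper it is shown that following one number is enough: the second moment of $X=\sum_a\sigma_x^{(a)}$. It strictly increases whenever the state changes, by an amount that a two-qubit computation gives exactly. A brief compactness argument, adapted from the theory of products of projections \cite{amemiya,elsner}, then yields the whole theorem. The random case becomes a special case of the deterministic one.

Section \ref{sec:background} recalls the dynamics and compares the existing arguments with the present one. Section \ref{sec:results} contains the proof, which consists of Lemma \ref{lem:variance} and the four steps that follow Theorem \ref{thm:ssc}. It also identifies the limit and treats the second dynamics of \cite{ticozzi}. Section \ref{sec:example} works out a three-qubit example. As in \cite{ticozzi}, the subsystems are qubits and the interactions are pairwise.

\section{Background}\label{sec:background}

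\subsection{Consensus States}

Consider $m\geq 2$ qubits, and write $\sigma^{(a)}$ for the operator $\sigma$ acting on qubit $a$. Let $\Hi_k$ be the span of the standard basis strings with exactly $k$ ones, and let $\Pi_k$ be the projector onto it. These are the eigenspaces of
\[S=mI+\sum_a\sigma_z^{(a)},\]
and they will be labeled by $k$ rather than by the eigenvalue $2(m-k)$. The {\em Dicke state} $\ket{D_k}$ is the normalized sum of the strings in $\Hi_k$. A vector is fixed by all qubit permutations exactly when its coefficients depend only on the number of ones, that is, when it belongs to
\[\Hi^0=\mathrm{span}\{\ket{D_0},\ldots,\ket{D_m}\}.\]

Following \cite{gossip}, a density operator is in {\em symmetric state consensus} (SSC) if it commutes with all qubit permutations. This holds for every state supported on $\Hi^0$. It is in {\em single-measurement consensus} for $\sigma_z$ (SMC) if it is supported on the span of $\ket{0\ldots0}$ and $\ket{1\ldots1}$.

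\subsection{Pairwise Dynamics}

The allowed interactions are the edges of a graph $\mathcal G$ with vertices $1,\ldots,m$. Let $\ket{\psi^\pm}=(\ket{01}\pm\ket{10})/\sqrt2$. For an edge $e$, define the following operators on its two qubits, extended by the identity on the others:
\[Q_e=\ket{\psi^-}\bra{\psi^-},\quad P_e=I-Q_e,\quad R_e=\ket{\psi^+}\bra{\psi^-}.\]
The swap of the two qubits is $I-2Q_e$. The channel of \cite{ticozzi} is
\begin{equation}\label{eq:channel}
\Ei_e(\rho)=P_e\rho P_e+R_e\rho R_e^\dag ,
\end{equation}
and its dual, acting on observables, is $\Ei_e^\dag(Y)=P_eYP_e+R_e^\dag YR_e$. Both $P_e$ and $R_e$ preserve the number of ones, so they commute with every $\Pi_k$.

Two elementary facts will be used. First, for a state $\rho$,
\begin{equation}\label{eq:fixed}
\trace(Q_e\rho)=0\ \Rightarrow\ Q_e\rho=0\ \Rightarrow\ \Ei_e(\rho)=\rho ,
\end{equation}
because $\rho\geq0$ and $R_e=R_eQ_e$. Second, for any channel $\Ei$ and any states $\rho,\tau$, the trace norm satisfies
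\begin{equation}\label{eq:contract}
\|\Ei(\rho)-\Ei(\tau)\|_1\leq\|\rho-\tau\|_1 .
\end{equation}
Indeed, $\Ei$ maps the positive and negative parts of $\rho-\tau$ to positive operators with the same traces, and the triangle inequality applies.

\subsection{Existing Convergence Arguments}

The proof in \cite{ticozzi} takes the infidelity with a Dicke state as its Lyapunov function. Schmidt decompositions and an induction on $m$ are used to build a sweep of edges along which this function strictly decreases. LaSalle's invariance principle is then invoked, and a separate lemma handles random selection. The principle is quoted there for the iterates of one map, so non-periodic orders call for a further argument.

Shorter Lyapunov proofs exist for cyclic products of suitably designed channels \cite{alternating}, but the resets used there for subspace stabilization differ from \eqref{eq:channel} and do not conserve $S$. Hauser {\em et al.} \cite{hauser} give numerical evidence of convergence for \eqref{eq:channel} on a chain. Feldmeier {\em et al.} \cite{feldmeier} prove convergence for a variant with random Pauli corrections, and bound the convergence time of \eqref{eq:channel} for one excitation on a chain.

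The closest work, and the simplest earlier argument known to the author, is that of D\"orstel {\em et al.} \cite{dorstel1,dorstel2}. They show that the $\binom m2$ singlet weights obey closed linear equations. After averaging over Poisson selection times, these describe an absorbed random walk with a positive definite decay matrix. A family of $(m+1)^2$ conserved operators then determines the final state. This method also gives convergence rates, which are not pursued here. It can be extended to arbitrary orders, by noting that each update projects the vector of pair weights orthogonally and adding a theorem on unrestricted products of projections \cite{amemiya}. The result would combine the equations for all pairs, the product theorem, and a last step from pair weights to convergence of the state.

The proof below needs one scalar balance, and runs the compactness argument directly on the state. Both ingredients have precedents. Lemma \ref{lem:variance} is a one-axis counterpart of the balance for the total singlet weight in \cite{dorstel1,dorstel2}, and closed equations for two-point functions under continuous singlet pumping go back to Caspar {\em et al.} \cite{caspar}. The idea of trapping a trajectory near an accumulation point comes from the study of products of projections and paracontractions \cite{amemiya,elsner}. The contribution is the observation that these two ingredients suffice. No result of the cited papers is assumed.

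\section{New Results}\label{sec:results}

\subsection{Preliminary observations}

Fidelity is hard to work with because it can miss progress. For four qubits, $\Ei_{\{1,2\}}$ maps $\ket{\psi^-}\ket{\psi^-}$ to $\ket{\psi^+}\ket{\psi^-}$. A singlet has been removed, yet both vectors are orthogonal to $\Hi^0$.

A better quantity is suggested by the eigenbasis $\ket{\pm}$ of $\sigma_x$. In that basis the two qubits of a singlet always disagree, while $\ket{\psi^+}=(\ket{{+}{+}}-\ket{{-}{-}})/\sqrt2$. Thus $R_e$ settles a disagreement in either direction with equal weight, as in the classical voter model \cite{aldous}. The observable
\[X=\sum_{a=1}^m\sigma_x^{(a)}\]
moves by $\pm2$, which keeps its mean and adds $4$ to its variance. The precise statement is the following.

\begin{lemma}\label{lem:variance}
For every edge $e$,
\begin{equation}\label{eq:variance}
\Ei_e^\dag(X^2)=X^2+4Q_e .
\end{equation}
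\end{lemma}
\proof
Write $X=A+B$, where $A$ is the sum of the two terms on $e$ and $B$ acts on the other qubits. Then
\[A\ket{\psi^-}=0,\qquad A\ket{\psi^+}=\sqrt2\,(\ket{00}+\ket{11}).\]
The first relation gives $XQ_e=Q_eX=BQ_e$, hence
\[P_eX^2P_e=X^2-B^2Q_e .\]
The second gives $\bra{\psi^+}A\ket{\psi^+}=0$ and $\bra{\psi^+}A^2\ket{\psi^+}=4$, hence
\[R_e^\dag(A^2+2AB+B^2)R_e=(4+B^2)Q_e .\]
Adding the last two displays proves \eqref{eq:variance}.
\qed

\subsection{Convergence to symmetric state consensus}

The following is Theorem 1 of \cite{ticozzi}.

\begin{thm}\label{thm:ssc}
Let $\mathcal G$ be a connected graph on the $m$ qubits, let $\rho_0$ be any state, and let $\rho_{t+1}=\Ei_{e_t}(\rho_t)$ for a sequence of edges $e_0,e_1,\ldots$ Then $\rho_t$ converges to a state $\rho_*$ supported on $\Hi^0$, and hence in SSC:
\newline (a) {\em deterministically}, if every edge occurs infinitely often, in any order;
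\newline (b) {\em almost surely, in probability and in expectation}, if the edges are drawn independently with fixed probabilities $q_e>0$.
\newline In both cases $\trace(S\rho_*)=\trace(S\rho_0)$. If $\rho_0$ is supported on the eigenspace $\Hi_k$ of $S$, then $\rho_*=\ket{D_k}\bra{D_k}$.
\end{thm}

\proof
Steps 1--3 treat case (a).

{\em 1. Singlets become rare.} Let $p_t=\trace(Q_{e_t}\rho_t)\geq0$. By Lemma \ref{lem:variance} and $0\leq X^2\leq m^2I$, for every $n$,
\begin{equation}\label{eq:budget}
4\sum_{t<n}p_t=\trace(X^2\rho_n)-\trace(X^2\rho_0)\leq m^2 .
\end{equation}
Therefore $p_t\to0$.

{\em 2. The state converges.} The set of states is compact, so a subsequence of $\rho_t$ converges to some state $\rho_*$. Put $d_t=\|\rho_t-\rho_*\|_1$. Choose $\delta>0$ such that each of the finitely many numbers $\trace(Q_e\rho_*)$ is either zero or at least $2\delta$. Then choose $T$ such that $d_T<\delta$ and $p_t<\delta$ for all $t\geq T$.

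If $t\geq T$ and $d_t<\delta$, then
\[\trace(Q_{e_t}\rho_*)\leq p_t+d_t<2\delta ,\]
so this trace is zero. By \eqref{eq:fixed} the channel $\Ei_{e_t}$ fixes $\rho_*$, and with \eqref{eq:contract} one obtains
\begin{equation}\label{eq:trap}
Q_{e_t}\rho_*=0,\qquad d_{t+1}\leq d_t<\delta .
\end{equation}
Starting from $t=T$, this gives \eqref{eq:trap} for all $t\geq T$. The sequence $d_t$ is thus eventually non-increasing, and it has a subsequence tending to zero. Hence $\rho_t\to\rho_*$.

{\em 3. The limit is symmetric.} Every edge is selected after time $T$, so \eqref{eq:trap} gives $Q_e\rho_*=0$ for all $e$. The vectors in the support of $\rho_*$ are therefore fixed by the swaps $I-2Q_e$. Since $\mathcal G$ is connected, these swaps generate all permutations, and the support lies in $\Hi^0$.

The operators $P_e,R_e$ commute with each $\Pi_k$, so $\trace(\Pi_k\rho_t)$ is constant, and so is $\trace(S\rho_t)$. If $\rho_0$ is supported on $\Hi_k$, then $\rho_*$ is supported on $\Hi_k\cap\Hi^0$, which is spanned by $\ket{D_k}$.

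{\em 4. Random selection.} In case (b), the probability that $e$ is never drawn after a given time is $\lim_n(1-q_e)^n=0$. Hence (a) applies almost surely. As $d_t\leq2$, bounded convergence gives $\mathbb E\|\rho_t-\rho_*\|_1\to0$, which implies convergence in probability and in expectation.
\qed

The theorem leaves open whether $\rho_*$ depends on the order of the edges when several eigenspaces of $S$ are populated. It does not. The conserved operators that show this are, up to normalization, those of \cite{dorstel2}. Here they are obtained together, as the blocks of one product operator.

\begin{cor}\label{cor:limit}
In Theorem \ref{thm:ssc}, the limit $\rho_*$ depends only on $\rho_0$. In particular, in case (b) it is almost surely equal to a fixed state.
\end{cor}
\proof
Let $c=I+\ket1\bra0$ and $C=c^{\otimes m}$. Since $C$ commutes with swaps, $P_eCP_e=CP_e$. The operator $c\otimes c$ fixes $\ket{\psi^-}$ and maps $\ket{\psi^+}$ to $\ket{\psi^+}+\sqrt2\ket{11}$, so $R_e^\dag CR_e=CQ_e$. Thus every $\Ei_e^\dag$ fixes $C$, and hence each block $\Pi_\ell C\Pi_k$. Since $\rho_*$ is supported on $\Hi^0$,
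\[\trace(\Pi_\ell C\Pi_k\rho_0)=\bra{D_\ell}C\ket{D_k}\,\bra{D_k}\rho_*\ket{D_\ell}.\]
For strings $x,y$, the entry $\bra yC\ket x$ is $1$ if $y\geq x$ bitwise, and $0$ otherwise. So $\bra{D_\ell}C\ket{D_k}>0$ when $\ell\geq k$. This determines the entries of $\rho_*$ with $\ell\geq k$, and Hermiticity determines the others.
\qed

\subsection{Convergence to single-measurement consensus}

The second channel of \cite{ticozzi} replaces a disagreeing pair of bits with $00$ or $11$, each with probability $1/2$. On the qubits of $e$, let $Q'_e=\ket{01}\bra{01}+\ket{10}\bra{10}$ and $P'_e=I-Q'_e$. The channel is
\[\Fi_e(\rho)=P'_e\rho P'_e+\frac12\sum_{u,v}K_{vu}\,\rho\,K_{vu}^\dag ,\]
where $K_{vu}=\ket v\bra u$ acts on $e$, with $u\in\{01,10\}$ and $v\in\{00,11\}$. The next result contains Theorem 2 of \cite{ticozzi}, whose deterministic part is stated for cyclic orders.

\begin{thm}\label{thm:smc}
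Let $\mathcal G$ be a connected graph on the $m$ qubits, and let $\rho_{t+1}=\Fi_{e_t}(\rho_t)$. Under either selection rule of Theorem \ref{thm:ssc}, and in the same sense, $\rho_t$ converges from any $\rho_0$ to a state $\rho_*$ in SMC, with $\trace(S\rho_*)=\trace(S\rho_0)$.
\end{thm}
\proof
Let $Z=\sum_a\sigma_z^{(a)}$, and let $B$ now be the part of this sum outside $e$. Then $ZQ'_e=Q'_eZ=BQ'_e$, and for $n=1,2$,
\[\Fi_e^\dag(Z^n)=Z^nP'_e+\tfrac12\left[(B+2)^n+(B-2)^n\right]Q'_e .\]
For $n=1$ this shows that $Z$, and thus $S$, is conserved. For $n=2$ it reads $\Fi_e^\dag(Z^2)=Z^2+4Q'_e$. Property \eqref{eq:fixed} also holds for $\Fi_e$ and $Q'_e$. Steps 1 and 2 therefore apply unchanged, and in case (a) they give a limit with $Q'_e\rho_*=0$ for every edge. The common kernel of the $Q'_e$ is spanned by the strings that agree across every edge. By connectedness, these are $0\ldots0$ and $1\ldots1$. Step 4 gives case (b).
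\qed

\section{A Small Example}\label{sec:example}

Under the hypotheses of Theorem \ref{thm:ssc}(a), equation \eqref{eq:budget} gives the expected number of singlets that are ever converted. A basis string has $\langle X^2\rangle=m$, while
\[\|X\ket{D_k}\|^2=(k+1)(m-k)+k(m-k+1).\]
Starting from a string with $k$ ones, it follows that
\begin{equation}\label{eq:count}
\sum_{t\geq0}p_t=\frac{k(m-k)}2 ,
\end{equation}
whatever the connected graph and the admissible order.

This can be checked directly on three qubits. Start from $\ket{100}$, alternate the edges $\{1,2\}$ and $\{2,3\}$, and let $\varepsilon_t=1-\bra{D_1}\rho_t\ket{D_1}$. The first step has $p_0=1/2$ and produces $\ket{\psi^+}\ket0$, so $\varepsilon_1=1/3$. After any step on $\{1,2\}$, the state is supported on the span of $\ket{D_1}$ and
\[(\ket{100}+\ket{010}-2\ket{001})/\sqrt6 .\]
The latter vector has squared overlap $3/4$ with $\ket0\ket{\psi^-}$, so the next step has $p_t=3\varepsilon_t/4$. The converted state $\ket0\ket{\psi^+}$ has fidelity $2/3$ with $\ket{D_1}$, so $\varepsilon_{t+1}=\varepsilon_t-2p_t/3=\varepsilon_t/2$. The same holds with the two edges exchanged. Hence $p_t=2^{-t-1}$ and $\sum_tp_t=1$, in agreement with \eqref{eq:count}.

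\section{Conclusions}

Both convergence theorems of \cite{ticozzi} for connected qubit networks have been derived from one mechanism. Each correction leaves the mean of a collective spin component unchanged and adds a fixed amount to its variance. Since the variance is bounded, corrections become rare, and the trajectory cannot leave a small neighborhood of an accumulation point. The order of the interactions and the shape of the network enter only at the end, to identify the support of the limit. Because it relies on compactness, the argument gives no convergence rate. For rates under random selection, the pair equations of \cite{dorstel1,dorstel2} remain the appropriate tool.

\begin{thebibliography}{99}

\bibitem{gossip} L. Mazzarella, A. Sarlette and F. Ticozzi, {\em Consensus for quantum networks: from symmetry to gossip iterations}, arXiv:1303.4077 (2013).

\bibitem{ticozzi} F. Ticozzi, {\em Symmetrizing quantum dynamics beyond gossip-type algorithms}, arXiv:1509.01621 (2015).

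\bibitem{hauser} J. Hauser, Y. Li, S. Vijay and M. P. A. Fisher, {\em Continuous symmetry breaking in adaptive quantum dynamics}, Phys. Rev. B {\bf 109}, 214305 (2024); arXiv:2304.13198.

\bibitem{dorstel1} T. D\"orstel, T. Iadecola, J. H. Wilson and M. Buchhold, {\em Frustration-free control and absorbing-state transport in entangled state preparation}, arXiv:2510.24845 (2025).

\bibitem{dorstel2} T. D\"orstel, T. C. Lang, T. Iadecola, J. H. Wilson and M. Buchhold, {\em Frustration-free control for quantum-state preparation: an exact first-passage theory}, arXiv:2611.13094 (2026).

\bibitem{feldmeier} J. Feldmeier, Y.-J. Liu, M. D. Lukin and S. Choi, {\em Digital dissipative state preparation for frustration-free gapless quantum systems}, arXiv:2603.10119 (2026).

\bibitem{amemiya} I. Amemiya and T. Ando, {\em Convergence of random products of contractions in Hilbert space}, Acta Sci. Math. (Szeged) {\bf 26}, 239 (1965).

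\bibitem{elsner} L. Elsner, I. Koltracht and M. Neumann, {\em Convergence of sequential and asynchronous nonlinear paracontractions}, Numer. Math. {\bf 62}, 305 (1992).

\bibitem{alternating} F. Ticozzi, L. Zuccato, P. D. Johnson and L. Viola, {\em Alternating projections methods for discrete-time stabilization of quantum states}, arXiv:1612.05554 (2016).

\bibitem{caspar} S. Caspar, F. Hebenstreit, D. Mesterh\'azy and U.-J. Wiese, {\em Dynamics of dissipative Bose-Einstein condensation}, arXiv:1511.08733 (2015).

\bibitem{aldous} D. Aldous, {\em Interacting particle systems as stochastic social dynamics}, arXiv:1309.6766 (2013).

\end{thebibliography}

\end{document}
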